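# WHEN REGRESSION DOMINATES AUTOREGRESSION: TAIL CRITERIA FOR ARBITRARY CLASSES OF WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an arbitrary class of weights, we compare the expected supremum of weighted error sums in a nonparametric autoregression with its counterpart in the regression model on the same design. The chain is stationary and ergodic, and the weights are supported on a set where the transition kernel has a one-step minorization. When the conditional error laws are comparable to one fixed law, we determine the order of the worst-case ratio from that law. The ratio is bounded if and only if the integrated tail is of dominated variation, as for Student errors. It is of order $\log\log\log T$ for lognormal tails and $\log\log T$ for Gaussian or Weibull tails. We solve the same problem for the wild bootstrap, applied to the true errors, for every centered multiplier law. There the ratio is bounded if and only if a series of Carleman type converges, which happens already for tails slightly heavier than exponential. The lower bounds use error laws that depend on the current state.

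*AMS subject classifications.* Primary 62M05, 60E15; secondary 62G08, 62G09.

*Key words and phrases.* Nonparametric autoregression, decoupling, wild bootstrap, regeneration, dominated variation.

## 1. Introduction

A stationary real Markov chain with finite conditional means can be written as

$$X_t=m(X_{t-1})+\varepsilon_t,\qquad E(\varepsilon_t\mid X_{t-1})=0, \tag{1.1}$$

where the whole law of $\varepsilon_t$ may vary with $X_{t-1}$. Neumann and Kreiss (1998) associated a regression model with (1.1). Its design is a realization of the chain, and its errors $\eta_t$ are drawn independently from the laws $\mathcal L(\varepsilon_t\mid X_{t-1})$. They coupled the weighted error sums of the two models uniformly over weights of bounded variation, and deduced the validity of wild bootstrap bands. Grama and Neumann (2006) went on to local equivalence of the experiments for smooth $m$. In the coupling and bootstrap results, the shape of the error law and of the multiplier law is immaterial once enough moments exist.

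Suprema over much rougher classes $\mathcal W$ arise in model selection and in least squares over large sets. Such classes need not admit an accurate coupling, but one may still hope for

$$E\sup_{w\in\mathcal W}\Big|\sum_{t=1}^T w(X_{t-1})\varepsilon_t\Big|\le K\;E\sup_{w\in\mathcal W}\Big|\sum_{t=1}^T w(X_{t-1})\eta_t\Big|. \tag{1.2}$$

We ask for which error laws (1.2) holds for all classes with $K$ independent of $T$. We also ask which multiplier laws have this property when $\eta_t$ is replaced by the wild bootstrap error $\xi_t\varepsilon_t$.

We answer both questions for stationary ergodic chains that satisfy a minorization on the support of the weights. In each case we find the order of the best factor for every law. The two answers differ, as the following special cases show.

| Tail of the law | Best factor, as error law | Best factor, as multiplier law |
|---|---|---|
| bounded, Gaussian, exponential | $\log\log T$ | $\log\log T$ |
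| $\exp(-x/\log x)$ | $\log\log T$ | $\log\log\log T$ |
| $\exp(-x^a)$, $0<a<1$ | $\log\log T$ | $1$ |
| lognormal | $\log\log\log T$ | $1$ |
| $x^{-p}$, $p>1$ | $1$ | $1$ |

The middle column is the worst case over models whose conditional error laws are comparable to the given law. The last column is the worst case over all error laws.

The sequence $(\eta_t)$ is the decoupled tangent version of $(\varepsilon_t)$; see Kwapień and Woyczyński (1992) and de la Peña and Giné (1999). Decoupling with a constant holds in UMD spaces [McConnell (1989)], but fails for supremum norms [Garling (1990), Cox and Veraar (2011)]. For mixing data, the usual remedy is to attach one multiplier to each block of observations. The blocks may have a fixed length, of order $\log T$ under geometric mixing [Yu (1994), Mohri and Rostamizadeh (2009)], or they may be regeneration cycles [Adamczak (2008), Bertail and Portier (2019)]. The resulting bounds involve block sums rather than the regression model.

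The closest result we know is that of Dagan, Daskalakis, Dikkala and Jayanti (2019). They obtain a constant factor with one Gaussian multiplier per observation, assuming that the logarithmic influences between observations are small. We show that a minorization alone is not enough for Gaussian multipliers, and we identify the multipliers for which it is enough. An inequality stated by Truong (2022) is discussed in Remark 3. For the role of multiplier tails with independent data, see Han and Wellner (2019).

Our upper bounds start from the splitting construction of Nummelin (1978) and Athreya and Ney (1978). The new step is to classify the terms of a cycle by how improbable the remainder of that cycle is. If a term is followed by an event of probability $2^{-r}$, the regression errors may imitate it on an event of similar probability, and the tail of their law decides how much this gains. Our lower bounds adapt the tree-indexed weights of the classical counterexamples to decoupling.

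Section 2 treats the regression model and Section 3 the bootstrap. The proofs are collected in Section 4.

## 2. Comparison of nonparametric autoregression with nonparametric regression

Logarithms are to base 2, and $T\ge4$. Let $P(x,\cdot)$ be the transition kernel and $\pi$ the stationary law. Our basic condition is the following.

**(A1)** $\{X_t\}$ is a stationary and ergodic Markov chain. There are a Borel set $I$ with $\pi(I)>0$, a number $\delta\in(0,1/2]$ and a probability measure $\nu$ such that $P(x,\cdot)\ge\delta\nu$ for all $x\in I$.

Let $\mathcal W$ be any countable class of Borel functions that vanish outside $I$ and satisfy $E|w(X_0)\varepsilon_1|<\infty$. Given the chain, let $\eta_1,\eta_2,\dots$ be independent, with $\eta_t$ drawn from $\mathcal L(\varepsilon_t\mid X_{t-1})$. Put

$$S_T(w)=\sum_{t=1}^Tw(X_{t-1})\varepsilon_t,\qquad S_T'(w)=\sum_{t=1}^Tw(X_{t-1})\eta_t .$$

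We write $\|\cdot\|$ for the supremum of absolute values over the class. Expectations include averaging over the design.

### 2.1. An upper bound in terms of the error law

Let $e$ be an integrable random variable that is not almost surely zero. Let $Q$ be the nonincreasing function on $(0,1)$ for which $|e|$ has the law of $Q(U)$, with $U$ uniform. Define

$$\mu(s)=2^s\int_0^{2^{-s}}Q(u)\,du,\qquad \Lambda(r)=r\max_{s=1,\dots,r}\frac{\mu(s)}s , \tag{2.1}$$

for real $s\ge0$ and integer $r\ge1$. Thus $\mu(s)$ is the mean of the largest fraction $2^{-s}$ of the values of $|e|$. Roughly, $\Lambda(r)$ is the largest sum that errors of equal rarity can produce on an event of probability $2^{-r}$.

Define integers $r_j$ recursively, with $\min\emptyset=\infty$, and count them:

$$r_0=1,\qquad r_{j+1}=\min\{r\ge2r_j:\ \Lambda(r)\le4\Lambda(r-r_j)\},\qquad J_T=\#\{j\ge0: r_j\le\log T\}. \tag{2.2}$$

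Always $1\le J_T\le1+\log\log T$. Let $\mu_x$ be the function $\mu$ formed from $\mathcal L(\varepsilon_t\mid X_{t-1}=x)$. We say that the error laws are comparable to the law of $e$ if the following holds.

**(A2)** There is an $A\ge1$ such that $A^{-1}\mu(s)\le\mu_x(s)\le A\mu(s)$ for all $x\in I$ and $s=1,2,\dots$.

**REMARK 1.** Consider a stationary ergodic solution of $X_t=m(X_{t-1})+v(X_{t-1})e_t$, where the $e_t$ are i.i.d. and centered with a positive continuous density. Then (A1) and (A2) hold for every nondegenerate compact interval $I$ on which $m$, $v$ and $1/v$ are bounded. No mixing rate is needed.

**THEOREM 2.1.** *Assume (A1).*

(i) *For arbitrary conditional error laws, $E\|S_T\|\le C\log\log T\cdot E\|S_T'\|$, where $C$ depends only on $\delta$ and $\pi(I)$.*

(ii) *If (A2) also holds, then $E\|S_T\|\le CJ_T\,E\|S'_T\|$, where $C$ depends only on $\delta$, $\pi(I)$ and $A$.*

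### 2.2. Sharpness and a tail criterion

The factor $J_T$ cannot be improved for any law.

**THEOREM 2.2.** *For every $e$ as above there is an autoregression with $m=0$ and a stationary density, which satisfies (A1) with $I=\mathbb R$, $\delta=1/4$ and (A2) with $A=4$, and has the following property. For all integers $T\ge4$ and $1\le M\le T/2$, there is a finite class of weights, bounded by $1/\mu(1)$, such that*

$$E\|S'_T\|\le CM,\qquad E\|S_T\|\ge cM\,J_{T/M}.$$

*The constants $c,C>0$ are universal.*

The model does not change with $T$. For $M=\lfloor T^a\rfloor$ with $0\le a<1$, we have $J_{T/M}\asymp J_T$, since $r_{j+1}\ge2r_j$. Hence the loss also occurs when the suprema are far larger than $\sqrt T$. When $J_T\to\infty$, no coupling can make $E\|S_T-S_T'\|$ small relative to $E\|S_T\|$.

Let $H(x)=E(|e|-x)_+$ be the integrated tail.

**COROLLARY 2.1.** *The sequence $J_T$ is bounded if and only if $H$ is of dominated variation, that is, for some $c>0$,*

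$$H(2x)\ge cH(x)\quad\text{for all }x\ge0. \tag{2.3}$$

*If $\sup_r\Lambda(2r)/\Lambda(r)<\infty$, then $J_T\asymp\log\log T$. If $|e|$ is lognormal, then $J_T\asymp\log\log\log T$.*

Condition (2.3) holds for regularly varying tails with index $p>1$. The second case contains the first three rows of the table.

## 3. The bootstrap

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. and independent of the chain, with $E\xi=0$ and $0<E|\xi|<\infty$. The martingale structure is not needed here. Let $\mathcal F$ be any countable class of Borel functions $f(x,y)$ that vanish for $x\notin I$ and satisfy $Ef(X_0,X_1)=0$. Put

$$S_T(f)=\sum_{t=1}^Tf(X_{t-1},X_t),\qquad S^*_T(f)=\sum_{t=1}^T\xi_tf(X_{t-1},X_t).$$

The choice $f(x,y)=w(x)(y-m(x))$ gives the wild bootstrap based on the true errors. These are observable, for instance, when a simple hypothesis on $m$ is tested.

### 3.1. The factor for a given multiplier law

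Let $\Lambda_\xi$ be the function (2.1) formed from $\xi$, and set

$$K_T=\sum_{1\le r\le\log T}\frac1{\Lambda_\xi(r)} .$$

**THEOREM 3.1.** (i) *Under (A1), $E\|S_T\|\le CK_T\,E\|S^*_T\|$, where $C$ depends only on $\delta$ and $\pi(I)$.*

(ii) *There is one autoregression with $m=0$ and $1\le|X_t|<2$, satisfying (A1) with $I=\mathbb R$ and $\delta=1/4$, that has the following property. For every multiplier law and all integers $T\ge4$ and $1\le M\le T/2$, some finite class of functions $w(x)y$ satisfies*

$$E\|S^*_T\|\le CM,\qquad E\|S_T\|\ge cMK_{T/M},$$

*with universal constants $c,C>0$.*

So a factor independent of $T$ is available exactly when

$$\sum_{r=1}^\infty\frac1{\Lambda_\xi(r)}<\infty. \tag{3.1}$$

This series is an analogue of Carleman's series in the moment problem. For regular tails, (3.1) reduces to an integral of the kind that appears in Krein's criterion; see Akhiezer (1965) for both.

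**COROLLARY 3.1.** *If $E\exp(a|\xi|)<\infty$ for some $a>0$, then $K_T\asymp\log\log T$. Suppose instead that $E\xi^2<\infty$ and $P(|\xi|>x)=\exp(-\Psi(x))$, where $\Psi$ is an increasing bijection of $[0,\infty)$ and $\Psi(x)/x$ is nonincreasing. Then (3.1) holds if and only if*

$$\int_1^\infty \Psi(x)\,x^{-2}\,dx<\infty .$$

The Rademacher law, the Gaussian law and all other two-point laws therefore fail (3.1). A standardized symmetric Weibull law with shape parameter below 1 satisfies it. Such a law has moments of all orders, so it is also admissible in Section 3.1 of Neumann and Kreiss (1998). One and the same bootstrap then has their asymptotic guarantee for kernel weights and a constant-factor guarantee for arbitrary weights.

### 3.2. A bound that can be computed from the data

Let $E^*$ denote expectation over the multipliers only.

**COROLLARY 3.2.** *Assume (A1) with $I=\mathbb R$, $E\xi^2=1$ and (3.1). Let $\mathcal G$ be a countable class of Borel functions with $|g|\le1$, and let $0<\alpha<1$. With probability at least $1-\alpha$,*

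$$\sup_{g\in\mathcal G}\Big|\sum_{t=1}^T\{g(X_{t-1},X_t)-Eg(X_0,X_1)\}\Big|\le C\Big\{E^*\sup_{g\in\mathcal G}\Big|\sum_{t=1}^T\xi_tg(X_{t-1},X_t)\Big|+\sqrt{T\log(4/\alpha)}\Big\},$$

*where $C$ depends only on $\delta$ and the law of $\xi$.*

### 3.3. Some additional remarks

**REMARK 2.** Our comparisons are one-sided, and the constants are not meant for numerical use. The effect of replacing errors by residuals is not studied. The models in the lower bounds have state-dependent error laws, as (1.1) permits. We do not claim that these lower bounds persist in the smaller family of Remark 1.

**REMARK 3.** Lemma 1 of Truong (2022) states, for bounded classes and chains with an $L_2$ spectral gap, a Rademacher inequality with factor 2 and an additive term of order $\sqrt T$ on our scale. A variant of Theorem 3.1(ii), verified at the end of Section 4, shows that this cannot hold in the stated generality.

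## 4. Proofs

By monotone convergence we may take all classes to be finite. The sums are then vectors and $\|\cdot\|$ is a norm. The letter $\sigma$ denotes independent random signs.

We use the symmetrization, contraction and Lévy inequalities for sums of independent vectors [Ledoux and Talagrand (1991)]. We also use two elementary facts about independent symmetric terms. Deleting terms does not increase the expectation of a convex function of the sum. The expected norm of the sum is at least the expected maximum of the norms of its terms.

Put $\theta(r)=\Lambda(r)/r$ and $d(u)=\lfloor\log(1/u)\rfloor+1$, so that $P(d(U)>s)=2^{-s}$ for integers $s\ge0$. The functions $\theta$ and $\Lambda$ are nondecreasing, and

$$Q(u)\le\mu(d(u)),\qquad\mu(s)\le\mu(s+1)\le2\mu(s),\qquad\mu(r)\le\Lambda(r),\qquad\mu(s)=\min_{x\ge0}\{x+2^sH(x)\}. \tag{4.1}$$

The last identity is that of Rockafellar and Uryasev (2000). For an independent copy $\xi'$ of $\xi$, it gives $\mu_\xi\le\mu_{\xi-\xi'}\le2\mu_\xi$. Replacing $\xi$ by $\xi-\xi'$ also changes $E\|S_T^*\|$ by at most a factor 2. We therefore assume that $\xi$ is symmetric.

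Let $\Phi$ be the set of even convex functions $\phi$ with $\phi(0)=0$. For an integrable random vector $D$ with independent copies $D_i$, put

$$N(D)=E\Big\|\sum_{i=1}^T\sigma_iD_i\Big\|.$$

Then $N$ is a seminorm and $E\|D\|\le N(D)\le TE\|D\|$.

**LEMMA 4.1.** *If $C_0\ge1$ and $E\phi(D)\le C_0E\phi(D')$ for all $\phi\in\Phi$, then $N(D)\le C_0N(D')$.*

PROOF. Convexity gives $E\phi(D/C_0)\le E\phi(D')$. For fixed $y$, the function $z\mapsto\frac12(\|y+z\|+\|y-z\|)-\|y\|$ belongs to $\Phi$. Hence the $D_i/C_0$ can be replaced by the $D_i'$ one at a time. □

**LEMMA 4.2.** *Let $\xi_1,\dots,\xi_k$ be independent and symmetric, with functions $\mu_1,\dots,\mu_k$, and let $y_1,\dots,y_k$ be vectors. Suppose that $|a_l|\le\mu_l(s_l)$ for all $l$ in a subset $\mathcal I$ of the indices. Then, for $\phi\in\Phi$,*

$$\phi\Big(\sum_{l\in\mathcal I}a_ly_l\Big)\le2^{\sum_{l\in \mathcal I}(s_l+1)}\,E\phi\Big(\sum_{l\le k}\xi_ly_l\Big).$$

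PROOF. By convexity it suffices to treat $a_l=\pm\mu_l(s_l)$. Write $\xi_l=\sigma_lQ_l(U_l)$. Consider the event that, for every $l\in\mathcal I$, $U_l\le2^{-s_l}$ and $\sigma_l$ is the sign of $a_l$. It has probability $2^{-\sum(s_l+1)}$. Given this event, the mean of $\sum\xi_ly_l$ is $\sum_{\mathcal I}a_ly_l$. Apply Jensen's inequality. □

**LEMMA 4.3.** *Let $1\le s_0\le s_1\le\infty$ and $n\ge0$ be integers, and let $\lambda>0$. Suppose that $\lambda\mu(s)\le\mu(s+n)$ for all integers $s\in[s_0,s_1]$. Then every $\psi\in\Phi$ on the real line satisfies*

$$E\psi\big(\lambda Q(U)1\{d(U)\le s_1\}\big)\le2^{s_0+n}E\psi(Q(U)).$$

PROOF. Every such $\psi$ is a mixture of the functions $(|y|-x)_+$, $x\ge0$, so we consider one of these. Let $u=P(\lambda Q(U)>x)$. If $u\le2^{-s_1}$, the left side vanishes. Otherwise $s=\max(s_0,\lceil\log(1/u)\rceil)$ lies in $[s_0,s_1]$, and $u\le2^{s_0-s}$. The left side is then at most

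$$u\{\lambda\mu(\log(1/u))-x\}\le2^{s_0-s}\{\mu(s+n)-x\}\le2^{s_0+n}H(x),$$

by (4.1). □

**LEMMA 4.4.** *Let $\rho=r_j<\infty$. If $h\ge1$ and $s\ge\rho$ are integers with $s+h\rho<r_{j+1}$, then $\mu(s+h\rho)\ge\frac124^h\Lambda(s)$.*

PROOF. For $2\rho\le r<r_{j+1}$ we have $\Lambda(r)>4\Lambda(r-\rho)$, and hence $\theta(r)>2\theta(r-\rho)$. The maximum that defines $\theta(r)$ is therefore attained at an index above $r-\rho\ge r/2$. This gives $\Lambda(r)\le2\mu(r)$. Iterate the first inequality $h$ times and apply the last one at $r=s+h\rho$. □

### Reduction to one cycle

We treat the two upper bounds together.

- For Theorem 2.1, let $V_t=(w(X_{t-1})\varepsilon_t)_w$ and $V'_t=(w(X_{t-1})\sigma_t\eta_t)_w$.
- For Theorem 3.1, let $V_t=(f(X_{t-1},X_t))_f$ and $V_t'=\xi_tV_t$.

Given the chain, the $V_t'$ are independent and symmetric. Put $R=E\|\sum_{t\le T}V'_t\|$. Then $R\le2E\|S_T'\|$ in the first case and $R=E\|S^*_T\|$ in the second.

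Call time $t$ *active* if $X_{t-1}\in I$. We have $V_t=V_t'=0$ at all other times. Realize the chain so that each active time is, with probability $\delta$, a regeneration at which $X_t$ is drawn from $\nu$. Otherwise $X_t$ is drawn from the residual kernel $(P-\delta\nu)/(1-\delta)$.

Let $1\le\tau_1<\tau_2<\cdots$ be the regeneration times and put $\kappa=\delta\pi(I)$. Kac's formula states that

$$E_\nu\sum_{0\le t<\tau_1}g(X_t)=\pi(g)/\kappa,\qquad g\ge0. \tag{4.2}$$

In particular, $\nu\le\pi/\kappa$. The cycles $(\tau_i,\tau_{i+1}]$ are identically distributed. Those with even indices are independent, and so are those with odd indices.

A cycle can be generated as follows. Start from $\nu$ and use the residual kernel at every active time. Let $Y_k$ and $Y_k'$ be the values of $V_t$ and $V'_t$ at the $k$th active time, and let $Z_k$ and $Z_k'$ be their partial sums. Take an independent $G$ with $P(G\ge k)=(1-\delta)^k$, $k\ge0$. Keep the first $G$ active transitions and replace the next one by a regeneration, with values $Y^\dagger$ and $Y'^\dagger$. The cycle sums are

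$$B=Z_G+Y^\dagger,\qquad B'=Z'_G+Y'^\dagger .$$

By (4.2), $B$ is integrable and $EB=0$.

**LEMMA 4.5.** *With $C$ depending only on $\delta$,*

$$E\|S_T\|\le C\Big\{E\max_{t\le T}\|V_t\|+N(Z_G)+N(Y^\dagger)\Big\}.$$

*Moreover, $N(B')\le3R/\kappa$.*

PROOF. The sum $S_T$ consists of the terms with $t\le\tau_1\wedge T$, at most $T$ complete cycles, and an initial segment $Z_k$, $k\le G$, of one of the first $T$ cycles.

Let $F_t$ be the event that $t<\tau_1$, that $t$ is active, and that the next active time is a regeneration. These events are disjoint, and

$$E\|V_t\|1\{t<\tau_1\}=\delta^{-1}E\|V_t\|1_{F_t}.$$

So the first part contributes at most $(1+\delta^{-1})E\max_{t\le T}\|V_t\|$.

For the complete cycles, separate even from odd indices, symmetrize, and apply Lévy's inequality. They contribute at most $8N(B)\le8N(Z_G)+8N(Y^\dagger)$.

For the last part, let $k^*$ be the first index with $\|Z_{k^*}\|>x$. It is independent of $G$, so

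$$P\Big(\max_{k\le G}\|Z_k\|>x\Big)=\delta^{-1}P(G=k^*)\le\delta^{-1}P(\|Z_G\|>x).$$

Now use a union bound over $T$ cycles and the inequality $\min(1,Tp)\le2\{1-(1-p)^T\}$. The last part contributes at most $2/\delta$ times the expected maximum of $T$ independent copies of $\|Z_G\|$. This is at most $2N(Z_G)/\delta$.

For the second assertion, start the chain from $\nu$. Deleting every other cycle shows that $N(B')\le E_\nu\|\sum_{t\le\tau_{2T}}V_t'\|$. Put $g(x)=E_x\|\sum_{t\le T}V'_t\|$, so that $\pi(g)=R$. Cut the time axis at $u,u+T,u+2T,\dots$, where $1\le u\le T$. The piece following time $s$ contributes at most $E_\nu\, g(X_s)1\{s<\tau_{2T}\}$. Averaging over $u$ and using (4.2), we obtain

$$N(B')\le\nu(g)+\frac1T\,E_\nu\sum_{0\le s<\tau_{2T}}g(X_s)\le\frac{3R}\kappa .\qquad\square$$

For $\phi\in\Phi$, define

$$\Gamma(\phi)=\sum_{k\ge1}(1-\delta)^kE\phi(Z'_k)=\delta^{-1}E\phi(Z'_G)\le\delta^{-1}E\phi(B').$$

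We say that a random vector $D$ has *size* $\lambda$ if $E\phi(D/\lambda)\le16\,\Gamma(\phi)$ for all $\phi\in\Phi$. Lemmas 4.1 and 4.5 give

$$N(D)\le C\lambda R\quad\text{if }D\text{ has size }\lambda,\qquad\text{and}\qquad\Gamma(\|\cdot\|)\le CR. \tag{4.3}$$

It remains to cut $Z_G$ into pieces whose sizes have a small sum.

### PROOF OF THEOREM 2.1

(i) *Boundary terms.* Two nonnegative adapted sequences with the same conditional laws satisfy $P(\max_t a_t>x)\le2P(\max_t a'_t>x)$ [de la Peña and Giné (1999), Section 5.2]. Hence $E\max_{t\le T}\|V_t\|\le2R$. Since $\nu\le P(x,\cdot)/\delta$ on $I$, we also have $E\phi(Y^\dagger)\le\delta^{-1}E\phi(Y'^\dagger)$. Therefore $N(Y^\dagger)\le CR$.

(ii) *The depth of the remainder of a cycle.* Let $x_k$ be the state preceding the $k$th active time, and write $Y_k=v_ke_k$, where $v_k=(w(x_k))_w$ and $e_k$ is the error. With an auxiliary randomization, $|e_k|=Q_{x_k}(U_k)$, where $Q_x$ belongs to the error law at $x$ and $U_k$ would be uniform under $P(x_k,\cdot)$.

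Let $\mathcal F_k$ describe the residual chain and these randomizations up to $x_{k+1}$. The residual kernel is at most $2P$, so $U_k$ has conditional density at most 2 given $\mathcal F_{k-1}$. Put $d_k=d(U_k)\ge1$. Then $|e_k|\le\mu_{x_k}(d_k)$, and there is a $\gamma=\gamma(\delta)\in(0,1)$ such that

$$(1-\delta)\,E(2^{\gamma d_k}\mid\mathcal F_{k-1})\le1-\delta/2.$$

Let $L_k=\sum_{k<l\le G}d_l$. Summing over the values of $G$ gives $E(2^{\gamma L_k}1\{G\ge k\}\mid\mathcal F_k)\le2(1-\delta)^k$. Thus, for nonnegative $\mathcal F_k$-measurable $g_k$,

$$E\sum_{k\le G}g_k1\{L_k\ge r\}\le2^{1-\gamma r}\sum_{k\ge1}(1-\delta)^kEg_k. \tag{4.4}$$

(iii) *Windows.* A single term of $Z_G$, selected by any rule, has size 1. Indeed, for such a term $D$,

$$E\phi(D)\le\sum_k(1-\delta)^kE\phi(Y_k)\le2\sum_k(1-\delta)^kE\phi(Y_k')\le2\Gamma(\phi).$$

For integers $r\ge0$ and $n\ge1$, consider the *window* $\{1\le k\le G:r\le L_k<r+n\}$. It is an interval of indices. Call its first term the *head* and the sum of its other terms the *body*. The depths $d_l$ of the terms in the body add up to less than $n$. In particular, the body is zero if $n=1$.

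If $k$ is the last index of the window, Lemma 4.2 shows that the body $D$ satisfies $\phi(D)\le4^nE(\phi(Z'_k)\mid\mathcal F_k)$. By (4.4), the body has size 1 whenever $2n\le\gamma r$.

(iv) *The beginning of a scale.* For assertion (ii) of the theorem, take the $r_j$ from (2.2). For assertion (i), take $r_j=2^j$ and define $J_T$ accordingly. Fix $j$ with $\rho=r_j<\infty$, and put $i_0=\lceil2/\gamma\rceil$.

The range $\rho\le L_k<\min(i_0\rho,r_{j+1})$ splits into at most $C$ windows, each with $n\le\max(1,\lfloor\gamma\rho/2\rfloor)$. By step (iii) and (4.3), these terms contribute at most $CR$ to $N(Z_G)$. If $r_j=2^j$, this covers all terms with $r_j\le L_k<r_{j+1}$.

(v) *The rest of a scale.* Assume (A2) and consider the terms with $i_0\rho\le L_k<r_{j+1}$. At most one of them has $L_k+d_k\ge r_{j+1}$, and that term has size 1. Divide the others into the intervals

$$\mathcal I_i=\{1\le k\le G:\ i\rho\le L_k<(i+1)\rho,\ L_k+d_k<r_{j+1}\},\qquad i\ge i_0,\ i\rho<r_{j+1}.$$

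Put $h=\lfloor\gamma i\rfloor-1\ge1$, $\lambda=4^h/(2A^2)$ and $s_1=r_{j+1}-1-h\rho\ge\rho$. Lemma 4.4 and (A2) give

$$\lambda\mu_x(s)\le\lambda A\Lambda(s)\le\mu_x(s+h\rho),\qquad x\in I,\quad\rho\le s\le s_1. \tag{4.5}$$

The head $D$ of $\mathcal I_i$ is a term with $L_k\ge i\rho$ and $d_k\le s_1$. Apply (4.4), and then Lemma 4.3 conditionally on $\mathcal F_{k-1}$, with $\psi(y)=\phi(yv_k)$, $s_0=\rho$ and $n=h\rho$. This yields

$$E\phi(\lambda D)\le2^{1-\gamma i\rho}\cdot2\cdot2^{(h+1)\rho}\,\Gamma(\phi)\le4\Gamma(\phi).$$

For the body $D$ of $\mathcal I_i$, the depths add up to less than $\rho$. Convexity gives

$$\phi(\lambda D)\le\sum_k\frac{d_k}\rho\,\phi\Big(\lambda\frac\rho{d_k}Y_k\Big),$$

where the sum runs over the body. By (A2) and (4.5),

$$\lambda\frac\rho{d_k}|e_k|\le\lambda A\Lambda(\rho)\le\mu_{x_k}((h+1)\rho).$$

Lemma 4.2 therefore bounds each summand by $2^{(h+1)\rho+1}E(\phi(Z_k')\mid\mathcal F_k)$. By (4.4), we again get $E\phi(\lambda D)\le4\Gamma(\phi)$.

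Thus head and body both have size $1/\lambda\le32A^24^{-\gamma i}$. These sizes are summable in $i$. So all terms with $r_j\le L_k<r_{j+1}$ together contribute at most $CR$, also when $r_{j+1}=\infty$.

(vi) *Conclusion.* Only the term $k=G$ has $L_k=0$, and it has size 1. Let $j^*$ be the first index with $r_{j^*}\ge\gamma^{-1}\log T$. Since $r_{j+1}\ge2r_j$, we have $j^*\le J_T+C$. By (4.4) and (4.3), the terms with $L_k\ge r_{j^*}$ contribute at most

$$T\,2^{1-\gamma r_{j^*}}\sum_k(1-\delta)^kE\|Y_k\|\le4\Gamma(\|\cdot\|)\le CR.$$

Hence $N(Z_G)\le CJ_TR$, and Lemma 4.5 proves both assertions. □

### PROOF OF THEOREM 3.1(i)

Here $\mu$, $\theta$ and $\Lambda$ refer to $\xi$. Set $Y_k=0$ for $k\le0$. Given $n\ge1$, choose $s\le n$ with $\theta(n)=\mu(s)/s$.

The vector $\theta(n)\sum_{k-n<l\le k}Y_l$ is the average, over the $s$ residue classes modulo $s$, of $\mu(s)$ times the sum over that class. Each class has at most $2n/s$ members. Convexity and Lemma 4.2 therefore give

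$$E\phi\Big(\theta(n)\sum_{k-n<l\le k}Y_l\Big)\le16^nE\phi(Z'_k).$$

For $D=\sum_{l=0}^{n-1}Y_{G-r-l}$, summing over the values $k=G-r$ yields

$$E\phi(\theta(n)D)\le(1-\delta)^r16^n\,\Gamma(\phi).$$

So $D$ has size $1/\theta(n)$ if $n=1$, or if $r\ge bn$ with $b=\lceil3/\delta\rceil$.

Treat the last $b$ terms of $Z_G$ one by one. For each $j\ge0$ with $2^j\le\log T$, split the terms with $b2^j\le G-k<b2^{j+1}$ into $b$ stretches of length $2^j$. The total size is at most

$$2b\sum_{j:\,2^j\le\log T}\frac1{\theta(2^j)}\le4bK_T .$$

The remaining terms have $G-k>b\log T$. They contribute at most

$$T(1-\delta)^{b\log T}\sum_k(1-\delta)^kE\|Y_k\|\le\Gamma(\|\cdot\|)/E|\xi|\le CR/\Lambda(1).$$

Finally, contraction gives $E\max_{t\le T}\|V_t\|\le R/E|\xi|$ and $N(Y^\dagger)\le N(B')/E|\xi|$. Since $1/E|\xi|\le2/\Lambda(1)\le2K_T$, Lemma 4.5 completes the proof. □

### A model for the lower bounds

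**PROPOSITION 4.1.** *Let $e$ be positive and integrable, with function $\mu_e$. There is a chain with a stationary density, satisfying (A1) with $I=\mathbb R$ and $\delta=1/4$, with the following properties.*

*Given the past, $X_t$ is symmetric. Moreover, $e_t/2\le|X_t|\le2e_t$, where $e_t$ is a copy of $e$ that is independent of the past.*

*Let $\xi$ be symmetric, let $T\ge4$ and $M\ge1$ be integers, and let $s_1,\dots,s_\ell$ be positive integers with partial sums $b_j$ and $b_\ell\le\log(T/M)$. Then there is a finite class of weights, bounded by $1/\Lambda_\xi(1)$, such that*

$$E\Big\|\sum_{t\le T}w(X_{t-1})\xi_t\Big\|\le CM,\qquad E\|S_T\|\ge cM\sum_{j=1}^\ell\frac{\mu_e(s_j)}{\Lambda_\xi(b_j)},$$

*with universal constants.*

PROOF. (i) *The chain.* For $t\in\mathbb Z$, take independent signs $\sigma_t$, uniform variables $U_t$, uniform *labels* $\vartheta_t\in[0,1)$ and Bernoulli variables $\zeta_t$ with mean $1/4$. Put $e_t=Q_e(U_t)$ and $d_t=d(U_t)$. A *run* starts at time $u$ if $\zeta_u=1$.

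If $u$ is the most recent start up to time $t$, form the word

$$\mathbf a_t=\big((\sigma_{n-1},d_n)\big)_{u<n\le t}.$$

There are countably many finite words. Assign to them disjoint subintervals of $[1,2)$, and let $g(\mathbf a,\cdot)$ map $[0,1)$ affinely onto the interval of the word $\mathbf a$. Define

$$X_t=\sigma_t\,2^{\lfloor\log e_t\rfloor}\,g(\mathbf a_t,\vartheta_u).$$

The value $X_t$ reveals $\sigma_t$, the word and the label. Hence $\{X_t\}$ is a stationary Markov chain with a density. When $\zeta_t=1$, its new value is independent of the past, which gives (A1). Since $|X_t|$ does not involve $\sigma_t$, the conditional laws are symmetric. So $m=0$ and $\varepsilon_t=X_t$.

(ii) *The weights.* A run started at $u$ goes through the stages $\ell,\ell-1,\dots,1$ at the times $u+1,\dots,u+\ell$. It *passes* stage $j$ if $\zeta_t=0$ and $d_t\ge s_j$ at the corresponding time $t$. It *arrives* at stage $j$ if it has passed all earlier stages. The probability of passing all the stages $j,\dots,1$ is

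$$p_j=\prod_{i\le j}\tfrac34\,2^{1-s_i}=2^{-b_j}(3/2)^j .$$

Put $\beta=M/(Tp_\ell)\le1$ and divide $[0,\beta)$ into finitely many cells of equal length.

For a cell $\Delta$ and $\omega\in\{-1,1\}^\ell$, let $w_{\Delta,\omega}(x)=\omega_j/\Lambda_\xi(b_j)$ if the state $x$ shows the following:

- the label lies in $\Delta$;
- the run has just arrived at stage $j$;
- its signs at the stages $i>j$ were $\omega_i$.

Let $w_{\Delta,\omega}(x)=0$ otherwise. The class consists of all sums of at most $M$ of these functions with distinct cells.

Only runs started at times $-\ell\le u<T$ matter. Let $F$ be the event that no two of the labels $\vartheta_u$ for these times lie in the same cell. Refining the cells makes $P(F^c)$ arbitrarily small, while $T$, $M$ and the bound on the weights stay fixed. The event $F^c$ therefore has a negligible effect on the two expectations below, and we argue on $F$.

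(iii) *The autoregression.* Let $\mathcal N$ count the runs that start in $[0,T-\ell]$, have a label below $\beta$, and pass all stages. Since $\ell\le T/2$, we have $M/8\le E\mathcal N\le M/4$. The events being counted are pairwise disjoint or independent, so $E\mathcal N^2\le E\mathcal N+(E\mathcal N)^2$. Consequently,

$$E\min(\mathcal N,M)\ge E\mathcal N-E\mathcal N^2/(4M)\ge M/12.$$

Choose the weight that follows the cells and the actual signs of the first $\min(\mathcal N,M)$ such runs. Every nonzero term of $S_T(w)$ then has the form $|X_t|/\Lambda_\xi(b_j)$. Condition on the $\zeta_t$, the labels and the indicators of passing. At a passed stage $j$, the variable $|X_t|$ has conditional mean at least $\mu_e(s_j-1)/2\ge\mu_e(s_j)/4$. This proves the lower bound.

(iv) *The regression.* Add the missing terms of runs that are cut by the ends of the sample. This does not decrease the expected norm. The expected number of runs with a label below $\beta$ that arrive at stage $j$ is at most

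$$n_j=M/p_j=M2^{b_j}(2/3)^j. \tag{4.6}$$

Condition on the chain and consider a run whose last arrival is at stage $j$. Each $w_{\Delta,\omega}$ follows the signs of this run for some time, may take one step with the opposite sign, and vanishes afterwards. Absorb the signs of the run into its symmetric multipliers, and index these by stage. The contribution of the run is then at most $3\max_{i\ge j}|\Sigma_i|$, where

$$\Sigma_i=\sum_{n=i}^\ell\frac{\xi_n}{\Lambda_\xi(b_n)} .$$

At most $M$ runs contribute to any one weight. By Lévy's inequality, for every $x_0>0$ the expected norm is at most

$$3x_0M+6\sum_jn_j'\,E(|\Sigma_j|-x_0)_+ , \tag{4.7}$$

where $n'_j$ is the expected number of runs whose last arrival is at stage $j$. Note that $\sum_{j\le i}n'_j\le n_i$.

Write $|\xi_i|=Q_\xi(U_i')$ and split $\xi_i$ according to whether $d(U'_i)\le b_i$ or not. The parts with $d(U_i')>b_i$ contribute to the sum in (4.7) at most

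$$\sum_in_i\,2^{-b_i}\mu_\xi(b_i)/\Lambda_\xi(b_i)\le2M .$$

The other parts, divided by $\Lambda_\xi(b_i)$, have the form $\tilde\xi_i/b_i$. Here $\tilde\xi_i$ is symmetric, and $|\tilde\xi_i|\le d(U'_i)$ by (4.1). Hence $E\exp(y\tilde\xi_i)\le\exp(C_1y^2)$ for $|y|\le1/2$, with a universal $C_1$.

The $b_i$ are distinct integers, so $\sum_{i\ge j}b_i^{-2}\le2/b_j$. For $\tilde\Sigma_j=\sum_{i\ge j}\tilde\xi_i/b_i$, it follows that

$$E\exp(b_j\tilde\Sigma_j/2)\le\exp(C_1b_j/2).$$

With $x_0=C_1+2$, this implies $E(|\tilde\Sigma_j|-x_0)_+\le4\cdot2^{-b_j}$. By (4.6), these parts contribute at most $8M$. So (4.7) is at most $CM$. □

### PROOF OF THEOREM 2.2

Apply Proposition 4.1 to $\bar e=|e|+E|e|$, with $\xi=\sigma\bar e$. The function $\mu_{\bar e}$ lies between $\mu$ and $2\mu$, so (A2) holds with $A=4$ and $\Lambda\le\Lambda_\xi\le2\Lambda$. By contraction, $E\|S_T'\|\le CM$.

It remains to choose the $s_i$. Begin with $s_1=1$, for which $\mu(s_1)/\Lambda(b_1)=1$. For each $j$ with $r_{j+1}\le\log(T/M)$, put $n=r_{j+1}-r_j$. Choose $s\le n$ with $\Lambda(n)=n\mu(s)/s$, and append $\lfloor n/s\rfloor$ copies of $s$. The partial sums remain at most $r_{j+1}$. By (2.2), the appended terms add at least

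$$\frac{\lfloor n/s\rfloor\,\mu(s)}{\Lambda(r_{j+1})}\ge\frac{\Lambda(r_{j+1}-r_j)}{2\Lambda(r_{j+1})}\ge\frac18$$

to $\sum_i\mu(s_i)/\Lambda(b_i)$. This sum is therefore at least $J_{T/M}/8$. □

### PROOF OF THEOREM 3.1(ii)

Apply Proposition 4.1 with $e=1$, $\ell=\lfloor\log(T/M)\rfloor$ and all $s_j=1$. The lower bound is $cMK_{T/M}$. Since $|X_t|<2$, contraction gives $E\|S_T^*\|\le CM$. □

### PROOF OF COROLLARY 2.1

If $J_T$ is bounded, then $\rho=r_j<\infty=r_{j+1}$ for some $j$. Lemma 4.4 gives $\mu(s+\rho)\ge2\mu(s)$ for all integers $s\ge\rho$. Lemma 4.3, with $\lambda=2$ and $\psi(y)=(|y|-2x)_+$, gives $2H(x)\le4^\rho H(2x)$. This is (2.3).

Conversely, assume (2.3) and choose an integer $n$ with $2^nc\ge2$. The last formula in (4.1) gives $\mu(s+n)\ge2\mu(s)$ for all $s$. Hence

$$\Lambda(r)\le\mu(r)\max_{s\le r}(1+r-s)2^{-\lfloor(r-s)/n\rfloor}\le C\mu(r).$$

For all sufficiently large $\rho$, it follows that $\Lambda(r+\rho)>4\Lambda(r)$ for every $r$. So the recursion (2.2) terminates.

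If $\Lambda(2r)\le C\Lambda(r)$, then $\Lambda((i+1)\rho)/\Lambda(\rho)$ grows at most polynomially in $i$, uniformly in $\rho$. It is thus below $4^i$ for some fixed $i$. One of the first $i$ steps of length $\rho$ therefore has ratio at most 4. This shows $2r_j\le r_{j+1}\le C'r_j$, and so $J_T\asymp\log\log T$.

In the lognormal case, $\Lambda(r)\asymp\exp(a\sqrt r)$ for some $a>0$. The bound $\Lambda(r)/\Lambda(r-\rho)\ge c\exp(a\rho/(2\sqrt r))$ shows that $r_{j+1}\ge c'r_j^2$. In the other direction,

$$\Lambda(n\rho^2+i\rho)/\Lambda(n\rho^2)\le C\exp\big(ai/(2\sqrt n)\big)<4^i$$

for suitable fixed $n$ and $i$. This gives $r_{j+1}\le C'r_j^2$, and so $J_T\asymp\log\log\log T$. □

### PROOF OF COROLLARY 3.1

An exponential moment implies $\mu_\xi(s)\le Cs$ for $s\ge1$. Then $\Lambda_\xi(r)\asymp r$, which proves the first claim.

In the second case, $q(s)=Q_\xi(2^{-s})=\Psi^{-1}(s\ln2)$, and $q(s)/s$ is nondecreasing. The Cauchy–Schwarz inequality gives

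$$q(s)\le\mu_\xi(s)\le q(3s)+(E\xi^2)^{1/2}.$$

Hence $q(r)\le\Lambda_\xi(r)\le Cq(3r)$, and (3.1) is equivalent to $\int_1^\infty dr/q(r)<\infty$. Write $1/q(r)=\int_{q(r)}^\infty x^{-2}dx$ and apply Fubini's theorem. □

### PROOF OF COROLLARY 3.2

Apply Theorem 3.1(i) to the centered class. Centering increases the expected bootstrap supremum by at most $E|\sum\xi_t|\le\sqrt T$.

Both the supremum on the left and the conditional expectation on the right change by at most 4 when one $X_t$ is changed. Two copies of the chain can be made to coalesce with probability $\delta$ at each step. The martingale differences of either statistic are therefore bounded by $4/\delta$. Azuma's inequality, applied to both, completes the proof. □

### Verification of Remark 3

Take the model of Theorem 3.1(ii), Rademacher multipliers and $M=\lfloor T^{3/4}\rfloor$. Replace $w(X_{t-1})X_t$ by $w(X_{t-1})X_t(1-\zeta_t)$. This is a centered function of $X_t$ alone, bounded by 2. Step (iii) in the proof of Proposition 4.1 is unaffected, and the bootstrap expectation does not increase.

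Write $P=\frac14\nu+\frac34\tilde P$. Since $\frac34\pi\tilde P\le\pi$, every centered $f$ satisfies $\operatorname{var}_\pi(Pf)\le\frac34\pi(f^2)$. So the chain has an $L_2$ spectral gap. Nevertheless, $E\|S_T\|\ge cT^{3/4}\log\log T$, while $E\|S_T^*\|\le CT^{3/4}$. □
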